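# Minimax precision matrix estimation under weak sparsity without a bounded condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax risk of estimating a weakly sparse Gaussian precision matrix when the variances are at most one and the condition number may grow. The columns lie in an $\ell_q$ ball of radius $s_p$, $0<q<1$, and have $\ell_1$ norm at most $M$, where $M\ge2$ and $s_p\ge4M^q$. Let $\lambda=\sqrt{\log p/n}$ and $n^\alpha\le p\le e^n$ with $\alpha>2$. The risk in the matrix $\ell_1$ norm is of order
$$\min\big\{M,\ s_pM^{1-q}\big(\lambda+s_p^{1/(2-q)}\lambda^2\big)^{1-q}\big\}.$$
Thus the rate known for well-conditioned matrices holds on the whole class up to $s_p\asymp(n/\log p)^{1-q/2}$, and a new term dominates afterwards. We also find the element-wise minimax rate. In the range where the new term changes the rate, the spectral norm risk has the displayed order up to a factor $\sqrt{\log p}$. The optimal estimator uses the class parameters and is not known to be computable in polynomial time.

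**Keywords:** condition number, Gaussian graphical model, minimax rate, precision matrix, weak sparsity

## 1 Introduction

The precision matrix $\Omega=\Sigma^{-1}$ of a Gaussian vector describes how each variable depends on all the others. When the dimension $p$ exceeds the sample size $n$, it can be estimated only under structural assumptions. Well-known estimators include the graphical Lasso (Yuan and Lin, 2007), the graphical Dantzig selector (Yuan, 2010), CLIME (Cai, Liu and Luo, 2011), the scaled Lasso (Sun and Zhang, 2013) and the sparse column-wise inverse operator, or SCIO (Liu and Luo, 2015).

Exact zeros are often unrealistic. Cai, Liu and Luo (2011) therefore introduced the weakly sparse class
$$\mathcal U_q(s_p,M)=\Big\{\Omega\succ0:\ \max_j\sum_i|\omega_{ij}|^q\le s_p,\ \ \max_j\sum_i|\omega_{ij}|\le M\Big\}.$$
For standardized variables, $\omega_{jj}$ is the variance inflation factor of variable $j$. A large $M$ thus allows strong collinearity.

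Write $\lambda=\sqrt{\log p/n}$. Under marginal tail conditions, CLIME has error $O(s_pM^{2-2q}\lambda^{1-q})$ on this class in the matrix $\ell_1$ and spectral norms. Wu, Wang and Liu (2021) proved the same bound for SCIO and extended it to several types of data. Cai, Liu and Zhou (2016) showed, under growth restrictions on $s_p$, that
$$r_0=s_pM^{1-q}\lambda^{1-q}\tag{1}$$
is the minimax rate over the subclass with *bounded condition number*. This rate has become the benchmark for $\mathcal U_q(s_p,M)$ itself. For example, Remark 3 of Wu, Wang and Liu (2021) reaches it under an extra tail condition on $\Omega X$. However, neither result says whether (1) is attainable when the variables are nearly collinear.

Under exact sparsity, collinearity can be harmless. Misra, Vuffray and Lokhov (2020) recover the graph with a sample size that does not depend on the condition number. Kelner et al. (2020) do so efficiently for several model families. Recently, Zhao (2026) removed the $\ell_1$ norm bound from the analysis of SCIO, for exactly sparse columns and under a restricted eigenvalue condition. For weak sparsity, the closest work is Ren et al. (2015). With bounded eigenvalues and effective sparsity $k$, they found the minimax rate $n^{-1/2}+k\log p/n$ for a single entry.

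In this paper we find the minimax rates over $\mathcal U_q(s_p,M)$ for Gaussian data with variances at most one. We take $0<q<1$, $M\ge2$, $s_p\ge4M^q$ and $n^\alpha\le p\le e^n$ with $\alpha>2$. There are three conclusions.

- If $s_p\le(n/\log p)^{1-q/2}$, the rate (1) is attainable whatever the condition number.
- Beyond this threshold, $\lambda$ in (1) must be replaced by $s_p^{1/(2-q)}\lambda^2$, until the risk reaches the trivial order $M$. This is sharp up to constants in the matrix $\ell_1$ norm. When $r_0\le M$, it is sharp up to $\sqrt{\log p}$ in the spectral norm.
- If $s_p/M^q$ is fixed, an error $o(M)$ is possible exactly when $n\gg M^{q/(2-q)}\log p$. So weak sparsity carries a polynomial cost for collinearity. The CLIME and SCIO bounds above require $n\gg M^2\log p$.

A common analysis first bounds the element-wise error by some $t$ and then deduces the bound $s_pt^{1-q}$ in operator norms. On our class this can lose a power of $n$, even with the optimal $t$. We instead split the error of a column into a noise term that is small in every coordinate and a bias term that is small in Euclidean norm on small sets of coordinates. The lower bounds come from many undetectable entries whose joint effect moves much larger entries of $\Omega$.

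Section 2 gives the estimator and the upper and lower bounds. Section 3 draws consequences for the benchmark rate, the sample size and computation. Section 4 lists what remains open, and the Appendix contains the proofs.

## 2 Main results

For a vector $b$, let $|b|_w$ be its $\ell_w$ norm or quasi-norm, $|b|_0$ the size of its support, and $b_I$ its restriction to an index set $I$. Put $|b|_{(k)}=\max_{|I|\le k}|b_I|_2$. For a matrix $H=(h_{ij})$ we use

- the element-wise norm $\|H\|_\infty=\max_{i,j}|h_{ij}|$;
- the matrix $\ell_1$ norm $\|H\|_{L_1}=\max_j\sum_i|h_{ij}|$;
- the spectral norm $\|H\|_2$ and the Frobenius norm $\|H\|_F$.

For symmetric $H$ we have $\|H\|_\infty\le\|H\|_2\le\|H\|_{L_1}$. Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $q$ and $\alpha$.

We observe independent $X_1,\dots,X_n\sim N_p(0,\Omega^{-1})$, with $\Omega$ in
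$$\mathcal V=\big\{\Omega\in\mathcal U_q(s_p,M):\ \max_j(\Omega^{-1})_{jj}\le1\big\}.$$
For Gaussian data, the usual marginal tail conditions amount to such a variance bound. We use two conditions.

**(A1)** $0<q<1$, $M\ge2$ and $s_p\ge4M^q$.

**(A2)** $n^\alpha\le p\le e^n$ for a fixed $\alpha>2$, and $n$ exceeds a constant depending on $\alpha$.

The last part of (A1) costs little, since every member of the class satisfies $\|\Omega\|_{L_1}^q\le s_p$. The two rates are
$$r_\infty=\min\big\{M,\ M^{3/2}\lambda,\ M\lambda+s_pM^{1-q/2}\lambda^{2-q}\big\},$$
$$r_1=\min\big\{M,\ s_pM^{1-q}(\lambda+\lambda_*)^{1-q}\big\},\qquad \lambda_*=s_p^{1/(2-q)}\lambda^2 .$$

### 2.1 A column-wise estimator

Rescale by setting $\Theta=\Omega/M$, $s=s_p/M^q$ and $A=\sqrt{M/n}\,(X_1,\dots,X_n)^T$. Then $\mathbf E A^TA=\Theta^{-1}$. Define
$$k_*=\min\big\{s(\sqrt M/\lambda)^q,\ \sqrt M/\lambda\big\},\qquad \eta=k_*\lambda^2,\qquad k=\lceil k_*\rceil,\qquad \varepsilon=\sqrt k\,\lambda .$$
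The rescaled variables can have standard deviation $\sqrt M$, so an entry of $\Theta$ of size $\lambda/\sqrt M$ can already be at the limit of detection. A column may contain $k_*$ such entries, and $\eta$ is the variance they contribute together.

Since $0\prec\Theta\preceq I$, the $j$th column of $\Theta$ belongs to
$$\mathcal B_j=\{b\in\mathbb R^p:\ |b|_q^q\le s,\ |b|_1\le1,\ |b|_2^2\le b_j\}.$$
For an integer $m\ge1$, let
$$\mathcal K(m)=\{d+d':\ |d|_0\le2m,\ |d'|_1\le2\sqrt{m/M}\},\qquad \mathcal K_j=\{\delta\in\mathcal K(k):\ \delta_j=0,\ |A\delta|_2\le1\}.$$
These sets are stable under multiplication by scalars in $[-1,1]$. The set $\mathcal K_j$ does not depend on the $j$th column of $A$. Column $j$ of $\Theta$ is estimated in two steps.

*Step 1.* Among the $n\times p$ matrices $W$ whose columns have Euclidean norm at most 2, choose one that minimizes
$$\sup_{\delta\in\mathcal K_j}|W^TA\delta-\delta|_{(k)} .\tag{2}$$
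The choice is made without using the $j$th column of $A$.

*Step 2.* Let $\hat b^{(j)}$ maximize $b_j$ over $b\in\mathcal B_j$ subject to
$$\big||Ab|_2^2-b_j\big|\le C_0\lambda b_j,\qquad \sup_{\delta\in\mathcal K_j}|\langle Ab,A\delta\rangle|\le C_0\varepsilon\sqrt{b_j},\qquad |W^TAb|_\infty\le C_0\lambda .\tag{3}$$
Here $C_0\ge1$ is a large absolute constant. The feasible set is compact and contains $0$. Throughout, optimizers are selected measurably.

The constraints (3) are of Dantzig type, as in CLIME. Choosing balancing weights from the design alone is an idea of Javanmard and Montanari (2014); see also Hirshberg and Wager (2021). What matters here is that (2) measures imbalance in the norm $|\cdot|_{(k)}$, over a set localized in prediction error.

### 2.2 Upper bounds

The first theorem concerns the individual columns.

**Theorem 1.** *There are absolute constants $c_0\in(0,1)$ and $C$ with the following property. Assume (A1), $p\ge2$, $\Omega\in\mathcal V$ and $\varepsilon\le c_0$. With probability at least $1-Cp^{-3}$, for all $j$ and all $I$ with $1\le|I|\le k$,*
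$$\big|(\hat b^{(j)}-\Theta_{\cdot j})_I\big|_2\le C\big(\lambda\sqrt{|I|}+\eta\big).\tag{4}$$

An element-wise bound would give $(\lambda+\eta)\sqrt{|I|}$. In (4) the bias $\eta$ is paid only once.

Let $\hat\Omega=M(\hat b^{(1)},\dots,\hat b^{(p)})$. We symmetrize by projection, as in Yuan (2010). Let $\tilde\Omega$ minimize
$$\max\big\{\|H-\hat\Omega\|_\infty/r_\infty,\ \|H-\hat\Omega\|_{L_1}/r_1\big\}\tag{5}$$
over symmetric positive semidefinite $H$ with $\|H\|_{L_1}\le M$. If $\varepsilon>c_0$, set $\tilde\Omega=0$ instead.

**Theorem 2.** *Assume (A1) and $p\ge n\ge2$. For every $\Omega\in\mathcal V$,*
$$\mathbf E\|\tilde\Omega-\Omega\|_\infty\le Cr_\infty,\qquad \mathbf E\|\tilde\Omega-\Omega\|_2\le\mathbf E\|\tilde\Omega-\Omega\|_{L_1}\le Cr_1 .$$

**Remark 1.** Wu, Wang and Liu (2021) assume $s_pM^{1-2q}\lambda^{1-q}\to0$. With (A1), this implies $M\lambda\to0$ and then $s_p\lambda^{2-q}\to0$, so that $r_1=O(r_0)$. For Gaussian data, Theorem 2 therefore improves the matrix $\ell_1$ bound in their Corollary 1 by the factor $M^{1-q}$, with no condition on $\Omega X$.

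### 2.3 Lower bounds

Let $R_\infty$, $R_{L_1}$ and $R_2$ denote $\inf_{\check\Omega}\sup_{\Omega\in\mathcal V}\mathbf E\|\check\Omega-\Omega\|$ for the three norms, where the infimum is over all estimators.

**Theorem 3.** *Under (A1) and (A2), $R_\infty\ge cr_\infty$ and $R_{L_1}\ge cr_1$.*

The term $\lambda_*$ can change the order of $r_1$ only when $\lambda_*\ge\lambda$ and $r_0\le M$, that is, when
$$\lambda^{-(2-q)}\le s_p\le M^q\lambda^{-(1-q)} .\tag{6}$$
In this range the spectral norm has nearly the same rate.

**Theorem 4.** *Under (A1), (A2) and (6), $R_2\ge c\,r_1/\sqrt{\log p}$.*

The element-wise bound in Theorem 3 adapts the sparse mixture of Ren et al. (2015); see also Cai and Guo (2017). For the matrix $\ell_1$ norm we spread the hidden effect along a column. This does not increase the spectral norm. Theorem 4 therefore uses a prior of high rank, in which each hidden variable acts on its own random subset of a common block.

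**Remark 2.** The least favorable covariance matrices have unit diagonal and eigenvalues in $[1/M,3]$. So the lower bounds are not caused by unequal scales. They also hold in every larger model containing these Gaussian laws, such as the non-paranormal model or a model with bounded marginal fourth moments.

## 3 Applications of the minimax bounds

### 3.1 The range of the benchmark rate

**Corollary 1.** *Under (A1) and (A2), $R_\infty\asymp r_\infty$ and $R_{L_1}\asymp r_1$. Along any sequence with $r_0=o(M)$, we have $R_{L_1}=O(r_0)$ if and only if $s_p=O\{(n/\log p)^{1-q/2}\}$.*

As an example, take $q=1/2$, $M=(n/\log p)^2\to\infty$ and $s_p=4\sqrt M$. Formula (1) suggests a relative error of order $(\log p/n)^{1/4}$. The true value of $R_{L_1}/M$ is of order $(\log p/n)^{1/6}$. The bound $s_pr_\infty^{1-q}$, obtained from the optimal element-wise rate, gives only $(\log p/n)^{1/8}$.

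### 3.2 Sample size under collinearity

**Corollary 2.** *Assume (A1) and (A2), and let $s_p/M^q$ be fixed. In each of the three norms, the minimax risk is $o(M)$ if and only if*
$$\frac{n}{M^{q/(2-q)}\log p}\to\infty .$$

No logarithmic factor is lost here, even for the spectral norm.

**Remark 3.** Fix $s_p$ and $M$, and allow variances up to $V\ge1$. Rescaling replaces $(s_p,M)$ by $(V^qs_p,VM)$. Under (A1) and (A2), consistent estimation is then possible exactly when $n\gg V^{q/(2-q)}\log p$. In particular, no estimator is uniformly consistent on $\mathcal U_q(s_p,M)$ without some variance bound.

### 3.3 Computation

Steps 1 and 2 involve all small subsets of the variables. The next result suggests that fast methods cannot beat the bound $s_pr_\infty^{1-q}$ when the bias dominates the noise.

**Proposition 1.** *Assume (A1), (A2), $r_0\le M$ and $\lambda\le\eta\le1$. Fix $J\ge1$ and put $\kappa=1/2-1/\alpha$. There are $\Omega_0\in\mathcal V$, a constant $c_J>0$ depending on $q,\alpha,J$, and a prior $\pi$ supported on*
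$$\big\{\Omega\in\mathcal V:\ \|\Omega-\Omega_0\|_2\ge c_J\min(M,\ s_pr_\infty^{1-q})\big\}$$
*such that every polynomial $f$ of the data of degree at most $J\log p$ satisfies*
$$|\mathbf E_\pi f-\mathbf E_{\Omega_0}f|\le2p^{-\kappa/4}\{\mathrm{Var}_{\Omega_0}(f)\}^{1/2}.$$

In the example of Section 3.1, our estimator separates these two hypotheses, while polynomials of logarithmic degree do not. Such a bound is commonly taken as evidence of computational hardness (Kunisky, Wein and Bandeira, 2019), but it does not prove hardness for all algorithms. The calculation is of the kind used for sparse canonical correlation analysis by Laha and Mukherjee (2023).

## 4 Discussion

Under weak sparsity, entries of $\Omega$ that are negligible in the loss can still shape the distribution of the data. When variables are nearly collinear, these entries limit the accuracy with which the large entries can be estimated. Under (A1) and (A2), Theorems 2 and 3 give the exact order of this effect in the element-wise and matrix $\ell_1$ norms.

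Several questions remain. We do not know whether the factor $\sqrt{\log p}$ in Theorem 4 can be removed. Below the threshold in (6) we prove no matching spectral lower bound, and refer to Cai, Liu and Zhou (2016) for the well-conditioned case. Our lower bounds need $p\ge n^\alpha$ with $\alpha>2$, and the rates may differ for smaller $p$.

The upper bound uses the independence of Gaussian residuals and regressors, so it does not cover heavy-tailed or non-paranormal data. It would also be useful to adapt to $(q,s_p,M)$, and to find the best rate attainable in polynomial time.

## 5 Appendix

Write $L=\log p$. The definitions give
$$r_\infty/M\asymp\min\{1,\lambda+\eta\},\qquad r_1/M=\min\{1,s(\lambda+\lambda_*)^{1-q}\}.\tag{7}$$
If $s\lambda^{1-q}\le1$, the minimum defining $k_*$ is attained by its first term. In that case
$$k_*\ge s\lambda^{-q},\qquad \eta^2=s\lambda_*^{2-q},\qquad s\lambda_*^{1-q}=s^{1/(2-q)}\eta^{2(1-q)/(2-q)} .\tag{8}$$

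### 5.1 Proof of Theorem 1

Let $\Gamma=\Theta^{-1}$ and $\|b\|_\Gamma^2=b^T\Gamma b$. The diagonal entries of $\Gamma$ are at most $M$. We can write $A=G\Gamma^{1/2}$, where $G$ has independent $N(0,1/n)$ entries. Since $\varepsilon\le c_0$, we have $\lambda\le c_0$, $k_*\ge1$ and $\eta\le\varepsilon^2\le2\eta$.

For a symmetric set $T$, let $w(T)=\mathbf E\sup_{x\in T}\langle z,x\rangle$, where $z$ is standard Gaussian. We use the matrix deviation inequality of Liaw et al. (2017): with probability at least $1-2e^{-u^2}$,
$$\sup_{x\in T}\big||Gx|_2-|x|_2\big|\le Cn^{-1/2}\Big\{w(T)+u\sup_{x\in T}|x|_2\Big\}.\tag{9}$$

The first lemma needs no eigenvalue condition. It is related to the prediction bounds of Raskutti, Wainwright and Yu (2011) and Rigollet and Tsybakov (2011).

**Lemma 1.** *Let $H$ have $p$ columns, each of Euclidean norm at most $2\sqrt M$. Put $T_m(H)=\{H\delta:\delta\in\mathcal K(m),\ |H\delta|_2\le1\}$. Then $w(T_m(H))\le C\sqrt{mL}$.*

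*Proof.* Fix a set $S$ of $\min(2m,p)$ indices, and let $\Pi$ project onto the span of the corresponding columns of $H$. Let $Z_S$ be the supremum of $\langle z,x\rangle$ over those $x=H(d+d')\in T_m(H)$ for which $d$ is supported on $S$. For such $x$,
$$\langle z,x\rangle=\langle\Pi z,x\rangle+\langle z,(I-\Pi)Hd'\rangle\le|\Pi z|_2+2\sqrt{m/M}\,\max_i|\langle z,(I-\Pi)H_{\cdot i}\rangle| .$$
Hence $\mathbf EZ_S\le\sqrt{2m}+4\sqrt{2m\log(2p)}$. Each $Z_S$ is a 1-Lipschitz function of $z$, and there are at most $p^{2m}$ sets $S$. Gaussian concentration gives $\mathbf E\max_SZ_S\le\max_S\mathbf EZ_S+2\sqrt{mL}$. ∎

Fix $j$ and write $\theta=\Theta_{\cdot j}$. Let $k'=\lfloor c_0^2/\lambda^2\rfloor$, so that $k'\ge k$ and $k'\ge c_0^2/(2\lambda^2)$.

**Lemma 2.** *If $c_0$ is small enough, the following hold with probability at least $1-4p^{-4}$.*

*(a) Every column of $A$ has norm at most $2\sqrt M$.*

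*(b) If $\delta\in\mathcal K(k')$ and $|A\delta|_2\le1$, then $\|\delta\|_\Gamma\le2$.*

*(c) The minimum of (2) is at most $C\varepsilon$.*

*Proof.* Apply (9) to $T_{k'}(\Gamma^{1/2})$ with $u^2=4L$. By Lemma 1, the deviation is at most $Cc_0\le1/4$. This set contains the columns of $\Gamma^{1/2}/\sqrt M$, which proves (a). If $\delta\in\mathcal K(k')$ and $\|\delta\|_\Gamma>2$, the set also contains $\Gamma^{1/2}\delta/\|\delta\|_\Gamma$. Then $|A\delta|_2\ge\frac34\|\delta\|_\Gamma>1$, which proves (b).

For (c), let $\Theta'=\Theta-\theta\theta^T/\theta_j$. Then $\Theta'\Gamma\Theta'=\Theta'\preceq I$, and $\Theta'\Gamma\delta=\delta$ whenever $\delta_j=0$. The set
$$U=\{\Gamma^{1/2}\Theta'v:\ |v|_0\le k,\ |v|_2\le1\}$$
lies in a union of at most $p^k$ unit balls of dimension at most $k$. So $w(U)\le C\sqrt{kL}$. Apply (9) to $U+T_k(\Gamma^{1/2})$ and polarize. This yields
$$|\langle Gy,Gx\rangle-\langle y,x\rangle|\le C\varepsilon,\qquad |Gy|_2\le2,\qquad\text{for all }y\in U,\ x\in T_k(\Gamma^{1/2}).$$
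In particular, $W^\circ=A\Theta'$ is a candidate in Step 1. If $\delta\in\mathcal K_j$, then $x=\Gamma^{1/2}\delta/2$ belongs to $T_k(\Gamma^{1/2})$ by (b). With $y=\Gamma^{1/2}\Theta'v\in U$,
$$v^T(W^{\circ T}A\delta-\delta)=2\{\langle Gy,Gx\rangle-\langle y,x\rangle\}\le C\varepsilon .$$
Taking the supremum over $v$ proves (c). ∎

**The true column is feasible.** The vector $\Gamma\theta$ is the $j$th coordinate vector. Therefore $A\theta=\sqrt{\theta_j/n}\,z$, where $z\sim N(0,I_n)$ is independent of the columns of $A$ other than the $j$th. Condition on those columns, and suppose that their norms are at most $2\sqrt M$. Then $W$ and $\mathcal K_j$ are fixed.

The first constraint in (3) follows from a chi-square tail bound. The second follows from Gaussian concentration and Lemma 1, applied to $A$ with its $j$th column set to zero. The third follows from a union bound over $p$ Gaussian variables of variance at most $4/n$. So for a large absolute $C_0$, the vector $\theta$ is feasible except with conditional probability $Cp^{-4}$. We take $c_0\le1/C_0$.

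Work on this event and on that of Lemma 2. Write $b=\hat b^{(j)}$. By maximality, $a:=\theta_j/b_j\in(0,1]$.

Every element of $\mathcal B_j$ is the sum of a $k$-sparse vector and a vector of $\ell_1$ norm at most $k\lambda/\sqrt M$. This is immediate if $k_*=\sqrt M/\lambda$. Otherwise it follows by splitting the entries at the level $\lambda/\sqrt M$. Consequently,
$$b/r\in\mathcal K(k')\ \text{ for } r\ge\varepsilon^2/c_0,\qquad (\theta-ab)/r\in\mathcal K(k)\ \text{ for }r\ge\varepsilon .\tag{10}$$

**Case 1: $\sqrt{b_j}\le\varepsilon^2/c_0$.** Then $|b-\theta|_2\le\sqrt{b_j}+\sqrt{\theta_j}\le C\eta$, and (4) holds.

**Case 2: $\sqrt{b_j}>\varepsilon^2/c_0$.** The first constraint gives $|Ab|_2\le2\sqrt{b_j}$. By (10) and Lemma 2(b), $\|b\|_\Gamma\le4\sqrt{b_j}$. Since $b_j=\theta^T\Gamma b\le\sqrt{\theta_j}\,\|b\|_\Gamma$, we obtain
$$\sqrt{b_j}\le4\sqrt{\theta_j}.\tag{11}$$

Let $\delta=\theta-ab$ and $r=\max\{|A\delta|_2,\varepsilon\}$. Then $\delta_j=0$, so $\delta/r\in\mathcal K_j$. The second constraint, applied to $\theta$ and to $b$, gives
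$$|\langle A\theta,A\delta\rangle|+a|\langle Ab,A\delta\rangle|\le2C_0\varepsilon r\sqrt{\theta_j}.\tag{12}$$
The left side is at least $|A\delta|_2^2$, and $\theta_j\le1$. Hence $r\le2C_0\varepsilon$.

By the first constraint, the left side of (12) is also at least
$$\langle A\theta+aAb,A\delta\rangle=|A\theta|_2^2-a^2|Ab|_2^2\ge\theta_j(1-a-2C_0\lambda).$$
So $(1-a)\sqrt{\theta_j}\le C(\lambda+\eta)$. Together with (11) and $|b|_2\le\sqrt{b_j}$, this gives
$$|(1-a)b|_2\le C(\lambda+\eta).\tag{13}$$

Finally, the third constraint and Lemma 2(c) give
$$|W^TA\delta|_\infty\le2C_0\lambda,\qquad |W^TA\delta-\delta|_{(k)}\le C\varepsilon r\le C\eta .$$
Thus $|\delta_I|_2\le C(\lambda\sqrt{|I|}+\eta)$ for $|I|\le k$. Since $b-\theta=(1-a)b-\delta$, this and (13) prove (4). A union bound over $j$ completes the proof. ∎

### 5.2 Proof of Theorem 2

If $\varepsilon>c_0$, then $\lambda>1$ or $\eta\ge c_0^2/2$. By (7) and (8), both rates are then of order $M$, and the zero estimator suffices.

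Otherwise, work on the event of Theorem 1 and let $h=\hat b^{(j)}-\Theta_{\cdot j}$. We have $|h|_1\le2$ and $|h|_q^q\le2s$. Taking $|I|=1$ in (4) shows that $|h|_\infty\le Cr_\infty/M$.

Put $\mu=\lambda+\lambda_*$. To bound $|h|_1$ we may assume $s\mu^{1-q}<1$. Then $\mu<1$ and (8) applies. Let $D=\lceil s\mu^{-q}\rceil$, so that
$$D\le k,\qquad D\le2s\mu^{-q},\qquad \eta^2\le D\mu^2 .$$
Let $I$ index the $\min(D,p)$ largest coordinates of $h$ in absolute value. By (4), $|h_I|_1\le\sqrt D\,|h_I|_2\le CD\mu$. Every other coordinate is at most $(2s/D)^{1/q}\le2^{1/q}\mu$ in absolute value, so $|h_{I^c}|_1\le2s(2^{1/q}\mu)^{1-q}$. Hence $|h|_1\le Cs\mu^{1-q}=Cr_1/M$.

The criterion (5) is therefore at most $C$ at $H=\Omega$, and so also at $H=\tilde\Omega$. The triangle inequality gives both error bounds on this event. On its complement the errors are at most $2M$. This adds at most $CMp^{-3}\le CM\lambda$ to the risks, which is bounded by a multiple of each rate. ∎

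### 5.3 Proof of Theorem 3

We first build a family of models that serves for all the lower bounds. From now on, $k$ is a free integer parameter and $\gamma>0$ is a small constant.

Let $N=\lfloor p/4\rfloor$ and $\kappa=1/2-1/\alpha$. By (A2), we may assume
$$L\ge1,\qquad N\ge9n,\qquad (4n)^2/N\le p^{-\kappa}\le1/4 .$$
If $K,K'$ are independent uniform $a$-subsets of $\{1,\dots,N\}$, then $\mathbf E\binom{|K\cap K'|}{h}\le(a^2/N)^h/h!$. So for $a\le4n$,
$$\mathbf P(|K\cap K'|\ge h)\le p^{-\kappa h},\qquad \mathbf E\,p^{\kappa|K\cap K'|}\le e .\tag{14}$$

**A latent model.** For an $N\times N$ matrix $B$ with $\|B\|_2\le1/2$, put
$$P=I+\psi(B^TB),\qquad \psi(x)=\tfrac12(\sqrt{1+4x}-1),\qquad F=BP^{-1}.$$
We have $x/2\le\psi(x)\le x$ on $[0,2]$, and $\|F\|_2\le1/2$. Since $P^2-P=B^TB$, direct multiplication shows that
$$\begin{pmatrix}I&F^T\\F&I\end{pmatrix}^{-1}=\begin{pmatrix}P&-B^T\\-B&I+BP^{-1}B^T\end{pmatrix}.$$
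Let $y\in\mathbb R^{2N}$ be centered Gaussian with the matrix on the right as its precision matrix. Its coordinates have unit variance.

**The observed variables.** Fix $\nu\in\{1,M-1\}$. Put $w_i=1/M$ for $i\le N$ and $w_i=\nu/M$ for $i>N$. With independent standard normal variables $\zeta_i$, observe
$$\sqrt{w_i}\,y_i+\sqrt{1-w_i}\,\zeta_i\quad\text{and}\quad\sqrt{w_i}\,y_i-\sqrt{1-w_i}\,\zeta_i,\qquad i=1,\dots,2N,$$
together with $p-4N$ further independent standard normal variables. The covariance matrix has unit diagonal and eigenvalues in $[1/M,3]$. Call its inverse $\Omega_B$.

The matrix $\Omega_0$ is block diagonal. Apart from the extra variables, its blocks are
$$\frac1{4w_i}\begin{pmatrix}1&1\\1&1\end{pmatrix}+\frac1{4(1-w_i)}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
So each of its columns has $|\cdot|_1\le M/2$ and $|\cdot|_q^q\le2M^q\le s_p/2$. On the first $4N$ coordinates,
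$$\Omega_B-\Omega_0=\frac M4\,\Delta\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad \Delta=\begin{pmatrix}P-I&-B^T/\sqrt\nu\\-B/\sqrt\nu&BP^{-1}B^T/\nu\end{pmatrix}.$$
Thus $\|\Omega_B-\Omega_0\|\ge M\|\Delta\|/4$ in each of the three norms. Moreover, $\Omega_B\in\mathcal V$ provided that
$$\|\Delta\|_{L_1}\le1,\qquad \max_j|\Delta_{\cdot j}|_q^q\le s/4 .\tag{15}$$

**Reduction to testing.** Let $\Lambda_B$ be the likelihood ratio of the $n$ observations under $\Omega_B$ with respect to $\Omega_0$. A Gaussian integral gives
$$\mathbf E_{\Omega_0}\Lambda_B\Lambda_{B'}=\det(I-F^TF')^{-n}.\tag{16}$$
Suppose that a prior on $B$ satisfies (15) and $\|\Delta\|\ge\delta_0$ on its support. Suppose also that the mean of (16) over two independent draws is at most $C$. This mean equals $1+\chi^2$, where $\chi^2$ is the divergence of the mixture from the null law. The two error probabilities of any test then sum to at least $1/(2C)$ (Tsybakov, 2009, Lemmas 2.6 and 2.7). Hence the minimax risk in that norm is at least $cM\delta_0$.

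**A prior of rank one.** Let $k,D\ge1$ be integers and put $\xi=k\lambda^2$. Assume that
$$k(\lambda/\sqrt\nu)^q\le2s,\qquad k\lambda/\sqrt\nu\le2,\qquad D\le8k,\qquad D^{1-q/2}\xi^q\le s,\qquad \xi\sqrt D\le1 .\tag{17}$$
In particular, $k\le n$. Let $v\in\mathbb R^N$ have first coordinate 1, the next $D$ coordinates $D^{-1/2}$, and the rest zero. Take $B=\gamma\lambda\mathbf 1_Kv^T$, where $K$ is a uniform $k$-subset. Then $P-I=\tau vv^T$ with $\gamma^2\xi/2\le\tau\le\gamma^2\xi$.

Each column of $P-I$ has $|\cdot|_1\le2\gamma^2\xi\sqrt D$ and $|\cdot|_q^q\le2\gamma^{2q}D^{1-q/2}\xi^q$. In the other three blocks of $\Delta$, each column has at most $9k$ nonzero entries, of size at most $\gamma\lambda/\sqrt\nu$. So (17) implies (15) for small $\gamma$.

Since $F=B/(1+2\tau)$ and $|v|_2^2=2$, the quantity (16) is at most
$$(1-2\gamma^2\lambda^2|K\cap K'|)^{-n}\le p^{4\gamma^2|K\cap K'|}.$$
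By (14), its mean is at most $e$ when $4\gamma^2\le\kappa$. Reading off the first column of $\Delta$, we conclude that
$$R_\infty\ge cM\max\{\lambda/\sqrt\nu,\ \xi\},\qquad R_{L_1}\ge cM\max\{k\lambda/\sqrt\nu,\ \xi\sqrt D\}.\tag{18}$$

We apply (18) three times.

*Choice 1.* Take $\nu=1$, $D=1$ and $k=\lfloor\min(s\lambda^{-q},1/\lambda)\rfloor$. Then (17) holds, and
$$R_\infty\ge cM\lambda,\qquad R_{L_1}\ge cM\min(s\lambda^{1-q},1).$$
This proves the claim about $R_{L_1}$ outside the range (6).

*Choice 2.* Take $\nu=M-1\ge M/2$, $D=1$ and $k=\lfloor\min(k_*,\lambda^{-2})\rfloor$. Then (17) holds and $\xi\ge\min(\eta,1)/2$. Together with Choice 1 and (7), this proves $R_\infty\ge cr_\infty$.

*Choice 3.* Assume (6), so that $\lambda_*\ge\lambda$ and (8) holds. Keep $\nu$ and $k$ from Choice 2, and take
$$D=\big\lfloor\min\{(s/\xi^q)^{2/(2-q)},\ \xi^{-2}\}\big\rfloor .$$
In (17), only $D\le8k$ needs checking. If $\eta>1$, then $D\le4$. If $\eta\le1$, then (8) gives $D\le4s\lambda_*^{-q}$. In both cases $D\le4s\lambda^{-q}$. By (6), $s\lambda^{-q}\le1/\lambda\le M^q$. With (8), this also gives $k\ge s\lambda^{-q}/2$. Hence
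$$D\le8k,\qquad D\le4M^q .\tag{19}$$
Finally, (7) and (8) give
$$\xi\sqrt D\ge c\min\{s^{1/(2-q)}\eta^{2(1-q)/(2-q)},1\}\ge c\,r_1/M .\tag{20}$$
Now (18) completes the proof. ∎

### 5.4 Proof of Theorem 4

Use $\nu,k,\xi,D$ from Choice 3, and let $\ell=\lceil L\rceil$. If $D<8\ell$, then $R_2\ge R_\infty\ge cM\xi$, and the claim follows from (20). So assume $D\ge8\ell$, and set
$$g=\big\lfloor\sqrt{D/(8\ell)}\big\rfloor,\qquad m=g\ell,\qquad d=mg,\qquad a=kg,\qquad t=\gamma/\sqrt n,\qquad \rho=kmt^2 .$$
Then $D/32\le d\le D/8$ and $\rho=\gamma^2\xi\sqrt{d\ell}/L$. By (17) and (19),
$$d\le k,\qquad g\le M^{q/2},\qquad a\le n,\qquad \frac{\gamma^2\xi\sqrt D}{\sqrt{32L}}\le\rho\le\gamma^2\xi\sqrt D\le\gamma^2 .\tag{21}$$

**The prior.** Divide the first $d$ column indices into $m$ groups of size $g$. Choose a uniform $a$-subset $K$ of the rows. Independently for each row in $K$ and each group, put the value $t$ at one uniformly chosen position of the group. All other entries of $B$ are zero. Below, the rows of $B$ and the matrices $B^TB$ and $P$ are restricted to the first $d$ coordinates.

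Let $E=I/m+\mathbf 1\mathbf 1^T/d$, a $d\times d$ matrix. We write $|H|\le H'$ for an entry-wise inequality. Define the event
$$\mathcal E=\{|B^TB|\le6\rho E\}.$$
The diagonal entries of $B^TB/t^2$ are binomial with mean $k$. The off-diagonal entries are zero or binomial with mean $k/g\ge m$. A binomial variable with mean $u$ exceeds $6u$ with probability at most $2^{-6u}$. Since $kt^2=\rho/m$ and $kt^2/g=\rho/d$,
$$\mathbf P(\mathcal E^c)\le d^22^{-6m}\le m^42^{-6m}\le1/2 .$$
Our prior is the law of $B$ conditioned on $\mathcal E$.

On $\mathcal E$ we have $\|B\|_2^2\le12\rho$, and every column of $B$ has at most $12k$ nonzero entries. Entry-wise, $E^2\le3E$. The $i$th Taylor coefficient of $\psi$ is at most $4^{i-1}$ in absolute value. Summing power series gives, for small $\gamma$,
$$|P-I|\le C\rho E,\qquad |P^{-1}-I|\le C\rho E .\tag{22}$$
The constants $C$ in this proof do not depend on $\gamma$.

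**Membership in the class.** We check (15) block by block, using $|x|_q^q\le|x|_0^{1-q}|x|_1^q$.

A column of $P-I$ has $|\cdot|_1\le C\rho\le C\gamma^2$. By (21) and (17), it has
$$|\cdot|_q^q\le d^{1-q}(C\rho)^q\le C\gamma^{2q}D^{1-q/2}\xi^q\le C\gamma^{2q}s .$$

A row or column of $B/\sqrt\nu$ has at most $12k$ nonzero entries, each at most $\gamma\lambda/\sqrt\nu$. By (17), it has $|\cdot|_1\le C\gamma$ and $|\cdot|_q^q\le C\gamma^qs$.

A column of $BP^{-1}B^T/\nu$ has at most $a$ nonzero entries. Its $\ell_1$ norm is at most $(12kt)\|P^{-1}\|_{L_1}(mt)/\nu\le C\rho/\nu$. Since $\rho/a=\ell t^2\le2\gamma^2\lambda^2$, it has
$$|\cdot|_q^q\le kg\Big(\frac{C\gamma^2\lambda^2}{M}\Big)^q\le C\gamma^{2q}\cdot k\Big(\frac{\lambda}{\sqrt M}\Big)^q\cdot\frac{g}{M^{q/2}}\le C\gamma^{2q}s .$$
Thus (15) holds for small $\gamma$.

**Separation.** Every nonzero row of $B$ sums to $mt$. Hence $\|B\|_2^2\ge am^2t^2/d=\rho$, and
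$$\|\Delta\|_2\ge\|P-I\|_2=\psi(\|B\|_2^2)\ge\rho/2 .\tag{23}$$

**The second moment.** Take two matrices $B,B'$ from the support of the prior, with rows $\mu_i^T$ and $\mu_i'^T$. Let $S=K\cap K'$ and $R=P'^{-1}P^{-1}$. Then
$$\det(I-F^TF')=\det(I-Q),\qquad Q=B'_{S,\cdot}\,R\,(B_{S,\cdot})^T,\qquad \|Q\|_2\le1/2 .$$
By (22), $|R-I|\le C\rho E$ and $|RB^TBR^T|\le C\rho E$. Any two rows $\mu,\mu'$ of these matrices satisfy
$$\mu^TE\mu'\le t^2(1+m^2/d)\le2\ell t^2 .$$
It follows that
$$\operatorname{tr}Q\le\sum_{i\in S}\mu_i'^T\mu_i+C\ell t^2|S|,\qquad \|Q\|_F^2\le\sum_{i\in S}\mu_i'^TRB^TBR^T\mu_i'\le C\ell t^2|S| .$$
For $i\ge2$ we have $|\operatorname{tr}Q^i|\le\|Q\|_F^2\|Q\|_2^{i-2}$. So the series for the logarithm gives $-\log\det(I-Q)\le\operatorname{tr}Q+\|Q\|_F^2$. With $O_i=\mu_i'^T\mu_i/t^2$, the quantity (16) is therefore at most
$$\exp\Big(\gamma^2\sum_{i\in S}O_i+C\gamma^2\ell|S|\Big).$$

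When averaging this bound, we may remove the conditioning on $\mathcal E$ in both draws at the cost of a factor 4. Given $K$ and $K'$, the $O_i$ are then independent $\mathrm{Bin}(m,1/g)$ variables with mean $\ell$. Hence $\mathbf Ee^{\gamma^2O_i}\le e^{2\gamma^2\ell}$. For small $\gamma$, (14) shows that the mean of (16) is at most $4\,\mathbf Ep^{C\gamma^2|S|}\le4e$.

The reduction to testing and (23) give $R_2\ge cM\rho$. By (21) and (20), this is at least $c\,r_1/\sqrt L$. ∎

### 5.5 Proof of the corollaries

The rates in Corollary 1 follow from Theorems 2 and 3. Its last claim follows from
$$r_1/r_0=\min\big\{M/r_0,\ (1+s_p^{1/(2-q)}\lambda)^{1-q}\big\}.$$

For Corollary 2, put $x=M^{q/(2-q)}\lambda^2\ge\lambda^2$. For fixed $s$ we have $\lambda_*\asymp x$ and $\eta\asymp x^{1-q/2}$, with constants that now also depend on $s$. By (7), each of $r_\infty/M$ and $r_1/M$ tends to zero exactly when $x\to0$. The spectral risk lies between $cr_\infty$ and $Cr_1$. ∎

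### 5.6 Proof of Proposition 1

Use the family of Section 5.3 with
$$\nu=M-1,\qquad k=\lfloor k_*\rfloor,\qquad \xi=k\lambda^2,\qquad D=\lfloor\min(s\xi^{-q},1/\xi)\rfloor .$$
Then $\eta/2\le\xi\le1$. Since $\eta\ge\lambda$, we have $D\lambda\le2$ and $D\le2s\lambda^{-q}\le4k\le4n$. Let $B=\gamma\lambda\mathbf 1_K\mathbf 1_T^T$, where $K$ and $T$ are independent uniform subsets of sizes $k$ and $D$.

Now $P-I=\tau\mathbf 1_T\mathbf 1_T^T$ with $\gamma^2\xi/2\le\tau\le\gamma^2\xi$. In the other blocks of $\Delta$, each column has at most $4k$ nonzero entries, of size at most $\gamma\lambda/\sqrt\nu$. So (15) holds for small $\gamma$. Also,
$$\|\Delta\|_2\ge\tau D\ge c\gamma^2\min(s\eta^{1-q},1).$$
This is the stated separation, because $r_\infty\asymp M\eta$.

We have $F=\phi\mathbf 1_K\mathbf 1_T^T$ for a constant $\phi\le\gamma\lambda$. By (16),
$$\mathbf E_{\Omega_0}\Lambda_B\Lambda_{B'}=\sum_{i\ge0}\binom{n+i-1}{i}\big(\phi^2|K\cap K'|\,|T\cap T'|\big)^i .$$
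The Ornstein–Uhlenbeck operator with correlation $u$ replaces $F$ by $u^2F$. So the $i$th term is the contribution of the Hermite components of degree $2i$, and odd degrees contribute nothing.

Let $C_J=2J/\kappa$, so that $h\le C_Je^{\kappa h/(2J)}$ for all $h\ge0$. For $1\le i\le JL$, (14) gives
$$\mathbf E|K\cap K'|^i\le C_J^i\sum_{h\ge1}p^{-\kappa h/2}\le2C_J^i\,p^{-\kappa/2}.$$
The same bound holds for $|T\cap T'|$. Also $\binom{n+i-1}{i}\le\{(1+J)n\}^i/i!$, since $L\le n$.

Consider the projection of $\int\Lambda_B\,d\pi-1$ onto the polynomials of degree at most $JL$. Its squared norm under $\Omega_0$ is at most
$$4p^{-\kappa}\exp\{(1+J)C_J^2\gamma^2L\}\le4p^{-\kappa/2},$$
once $\gamma$ is small in terms of $J$ and $\alpha$. The Cauchy–Schwarz inequality finishes the proof. ∎
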